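# A sharp inertia threshold for polylogarithmic complexity of a double inertial viscosity extragradient iteration in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Yu, Peng, Shehu and Reich proposed a double inertial viscosity Tseng iteration and expected inertia and increasing stepsizes to accelerate it. We determine when an adaptive choice of its scalar parameters gives polylogarithmic complexity. We work in $\mathbb R^d$ with a Lipschitz pseudomonotone operator, a Lipschitz quasi-nonexpansive mapping and a contraction $f(x)=a+\delta(x-a)$. The feasible set is symmetric about its interior point $a$, the iteration starts at $a$, and stepsizes may vanish. If the bounds $\alpha,\beta\le1$ on the inertial parameters exceed an explicit threshold, an adaptive rule reaches residual $\varepsilon$ within $O(13^d\log^2(1/\varepsilon))$ iterations, without any error bound. Otherwise every parameter choice needs $\Omega(1/\varepsilon)$ iterations on a one-dimensional problem. For $\delta=1/2$ the threshold is $\beta=\min\{3/4,(5-\alpha)/6\}$. A relaxed variant satisfies the same dichotomy with a constant stepsize and arbitrary closed convex feasible sets. In contrast, Tseng's method with arbitrary nonnegative stepsizes and uniformly bounded iterates can need $\Omega(\varepsilon^{-2/7})$ iterations on monotone problems in $\mathbb R^3$. Our rule simulates an ellipsoid method in exact arithmetic and is not intended for practical computation.

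**Keywords.** Variational inequality, Fixed point, Pseudomonotone mapping, Inertial method, Viscosity method, Iteration complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of the Euclidean space $H=\mathbb R^d$, and let $A,T:H\to H$. Write $\mathrm{VI}(C,A)$ for the set of $x^*\in C$ such that $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. We study the problem of finding a point of

$$\Omega:=\mathrm{VI}(C,A)\cap Fix(T).\tag{1.1}$$

Many algorithms for (1.1) combine the extragradient steps of Korpelevich [12] or Tseng [21] with inertia [2] and viscosity [17]. Following the double inertial methods in [13, 20], Long, Yu, Peng, Shehu and Reich [15] proposed

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad u_n=x_n+\beta_n(x_n-x_{n-1}),\\ y_n=P_C(u_n-\lambda_nAu_n),\qquad z_n=y_n-\lambda_n(Ay_n-Au_n),\\ x_{n+1}=\theta_nf(w_n)+(1-\theta_n)[\gamma_nTz_n+(1-\gamma_n)z_n],\end{cases}\tag{1.2}$$

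where $f$ is a contraction and $\alpha_n,\beta_n,\gamma_n,\theta_n\in[0,1]$. With stepsizes chosen by a rule of Hoai [10], they proved strong convergence. They also expected the two inertial terms and the increasing stepsizes to accelerate the method [15, Remark 3.1], but their theorem gives no rate.

For problems without an error bound or a similar regularity property, the rates known to us for such iterations are polynomial. The usual Fejér inequality for Tseng's method gives residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps. Anchoring gives $O(\varepsilon^{-1})$ for nonexpansive mappings and monotone equations [14, 22], an order that is optimal in high dimension [18]. In minimization, long steps accelerate gradient descent [1], and adaptive long steps give local nearly linear convergence under fourth-order growth [7, 8].

In fixed dimension, ellipsoid methods have logarithmic complexity [3, 11, 16]. They move in directions produced by a matrix, whereas (1.2) carries only two points from one iteration to the next. This suggests the following question.

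*Can a choice of the scalars in (1.2) give more than polynomial speed, and which of them are responsible?*

We answer it for Lipschitz $A$ and $T$, the contraction $f(x)=a+\delta(x-a)$, and inertial parameters $\alpha_n\le\alpha$, $\beta_n\le\beta$. The answer depends on a scalar condition on $(\alpha,\beta,\delta)$, which we call resonance.

- With resonance, $O(13^d\log^2(1/\varepsilon))$ iterations suffice if $C$ is symmetric about its interior point $a$ and $\lambda_n=0$ is allowed (Theorem 3.5). A relaxed variant handles every $C$ with a constant stepsize (Corollary 3.7).
- Without resonance, $\Omega(1/\varepsilon)$ iterations are necessary in the worst case (Theorem 3.6).
- Without inertia and viscosity, even arbitrarily long steps cannot give polylogarithmic complexity with uniformly bounded iterates (Theorem 3.8).

In particular, the inertial term inside $f$ can decide between polynomial and polylogarithmic complexity (Example 4.2). These results concern iteration (1.2). They do not improve on the oracle complexity of ellipsoid methods.

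The proof of the upper bound uses inertia and viscosity to rescale the iterate exponentially fast. A vector can then be shrunk, carried as a small perturbation to another evaluation point, modified there, and enlarged again. Computing with an occupied register and then restoring it is an idea from complexity theory [4, 6], and small parameters are used in a related way in [5].

## 2. Preliminaries

Let $B_s$ denote the closed ball of radius $s$ about the origin. We use the following assumptions.

**(C1)** $f(x)=a+\delta(x-a)$ with $\delta\in[0,1)$, and $x_0=x_1=a$.

**(C2)** $\Omega\ne\emptyset$ and $\operatorname{dist}(a,\Omega)\le R$.

**(C3)** $A$ is $L$-Lipschitz and pseudomonotone, that is, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

**(C4)** $T$ is $K$-Lipschitz with $K\ge1$, and $\|Tx-q\|\le\|x-q\|$ for $x\in H$, $q\in Fix(T)$.

**(C5)** $C-a=a-C$, and $a+B_r\subset C$ for some $r\in(0,R]$.

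The set $\Omega$ is closed and convex. The point $p=P_\Omega a$ solves $p=P_\Omega f(p)$, so it is the limit identified in [15]. Accuracy is measured by

$$\operatorname{res}(x)=\Big\|x-P_C\Big(x-\frac{Ax}{2L}\Big)\Big\|+\|x-Tx\|.$$

Fix $\alpha,\beta\in[0,1]$. Parameters are *admissible* if

$$\alpha_n\in[0,\alpha],\qquad\beta_n\in[0,\beta],\qquad\gamma_n,\theta_n\in[0,1],\qquad\lambda_n\ge0.$$

An *adaptive rule* selects admissible parameters using $C$, $f$, the constants above, the target accuracy, and the vectors computed in earlier iterations. It makes no evaluations of $A$ or $T$ other than those in (1.2).

For $u\in H$, put

$$y=P_C\Big(u-\frac{Au}{2L}\Big),\qquad z=Zu=y-\frac{Ay-Au}{2L},\qquad Su=\frac{z+Tz}2,$$

$$\rho(u)=\Big(\tfrac34\|u-y\|^2+\tfrac14\|z-Tz\|^2\Big)^{1/2}.$$

The next lemma is standard; compare [15, 21].

**Lemma 2.1.** *Under (C2)–(C4), $Z$ is $3$-Lipschitz, $S$ is $3K$-Lipschitz, $\|u-z\|\le\frac32\|u-y\|$, and $\operatorname{res}(u)\le7K\rho(u)$. For $q\in\Omega$,*

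$$\|Zu-q\|^2\le\|u-q\|^2-\tfrac34\|u-y\|^2,\qquad\|Su-q\|^2\le\|u-q\|^2-\rho(u)^2.$$

*Proof.* The Lipschitz bounds and $\|z-y\|\le\frac12\|u-y\|$ follow from the definitions. Hence

$$\operatorname{res}(u)\le\|u-y\|+(1+K)\|u-z\|+\|z-Tz\|\le7K\rho(u).$$

Next,

$$\|z-q\|^2=\|u-q\|^2-\|u-y\|^2+\|z-y\|^2-2\langle u-z,y-q\rangle.$$

We have $u-z=(u-Au/(2L)-y)+Ay/(2L)$. Both summands have nonnegative inner product with $y-q$, by the projection inequality and pseudomonotonicity. This proves the estimate for $Z$. The estimate for $S$ follows from the parallelogram law and (C4). □

**Definition 2.2.** Let $s_0=s_1=1$ and

$$s_{n+1}=\min\big\{\delta\big(s_n+\alpha(s_n-s_{n-1})\big),\ s_n+\beta(s_n-s_{n-1})\big\}.\tag{2.1}$$

The triple $(\alpha,\beta,\delta)$ is *resonant* if $s_n<-1$ for some $n$.

By induction, $(s_n)$ is nonincreasing, and $s_2=\delta$. For $\alpha'\in[0,\alpha]$, $\beta'\in[0,\beta]$ and $\theta\in[0,1]$, consider the linear map of $\mathbb R^2$ given by

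$$(x,x')\mapsto\big(\theta\delta(x+\alpha'(x-x'))+(1-\theta)(x+\beta'(x-x')),\ x\big).\tag{2.2}$$

We use an invariant convex set, as in the theory of the joint spectral radius [19].

**Lemma 2.3.**

*(i) If the triple is not resonant, then $Q=\operatorname{conv}\{\pm(s_n,s_{n-1}):n\ge1\}\subset[-1,1]^2$ is invariant under all the maps (2.2). In particular, decreasing $\alpha$ or $\beta$ preserves nonresonance.*

*(ii) Resonance implies $\beta>0$. If $\delta=0$, resonance is equivalent to $\beta>1/2$.*

*Proof.* (i) The image of $(s_n,s_{n-1})$ is a point $(s,s_n)$ with $s_{n+1}\le s\le\max\{s_n,\delta s_n\}$. The points

$$(s_{n+1},s_n),\qquad(s_n,s_n)=s_n(s_1,s_0),\qquad(\delta s_n,s_n)=s_n(s_2,s_1)$$

lie in $Q$, so the image does too. Linearity gives invariance. The sequence (2.1) for smaller bounds is an orbit of maps (2.2), and therefore stays in $[-1,1]$.

(ii) Suppose that $\beta=0$, and put $v_n=s_n-s_{n-1}$. At each step, either $v_{n+1}=0$ or

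$$(1-\delta)s_{n+1}+\delta v_{n+1}=\delta\alpha v_n.$$

In the second case, multiply by $2v_{n+1}$ and use $2s_{n+1}v_{n+1}\ge s_{n+1}^2-s_n^2$ and $2\alpha v_nv_{n+1}\le v_n^2+v_{n+1}^2$. In both cases $(1-\delta)s_n^2+\delta v_n^2$ does not increase. Thus $|s_n|\le1$.

If $\delta=0$, then $s_{n+2}=-(\beta+\dots+\beta^n)$, which proves the last assertion. □

**Lemma 2.4** (Ellipsoid update [9]). *Let $\mathcal E$ be an ellipsoid with center $\bar x$ in a Euclidean space $V$ of dimension $k\ge1$, and let $0\ne b\in V$. The smallest ellipsoid containing $\{x\in\mathcal E:\langle b,x-\bar x\rangle\le0\}$ has volume at most $e^{-1/(2k+2)}\operatorname{vol}\mathcal E$.*

## 3. Main Results

Until the end of the proof of Theorem 3.5, assume (C1)–(C5) and resonance. After a translation and a dilation, $a=0$ and $R=1$. Let $0<\varepsilon\le1$. The letter $c$ denotes positive constants depending only on $\alpha,\beta,\delta$.

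Let $j$ be the last index with $s_j>-1$, and put

$$\nu=\frac{\beta(1+s_j)}2\in(0,1],\qquad\mu=1+2\nu,\qquad\bar t=\frac{(1-\delta)r}5,$$

$$U=((1+\nu)C)\cap B_2,\qquad U'=(\mu C)\cap B_3.$$

Then $U+B_{\nu r}\subset U'$. Each $G\in\{S,P_C\}$ is $3K$-Lipschitz and satisfies $\|Gv-p\|\le\|v-p\|$, so $\|Gv\|\le5$ on $U'$. Set $\sigma=1$ if $\delta>0$, and $\sigma=-1$ if $\delta=0$.

We describe our rule as a program acting on a single vector register $v$, initially zero. There are two instructions.

- $\mathrm{Scale}(s)$ replaces $v$ by $sv$, where $s\in\mathbb R$. Its cost is $1+\log^+|s|$.
- $\mathrm{Add}(G,t)$ replaces $v$ by $v+tGv$, where $G\in\{S,P_C\}$. Its cost is $1$. It is *legal* if $v\in U'$ and $0\le\sigma t\le\bar t$.

Suppose that maps $G_i\in\{S,P_C\}$ and coefficient vectors $\mathbf t^{(i)}\in\mathbb R^{i-1}$ have been stored for $i\le k$. For $\mathbf t=(\mathbf t',t_k)\in\mathbb R^k$ and $X>1$, define a program $\mathrm{Shift}_k(\mathbf t;X)$ recursively. The program $\mathrm{Shift}_0$ is empty. For $k\ge1$, choose $h=\pm X^{-4}$ with $\sigma ht_k\ge0$ and execute

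$$\begin{gathered}\mathrm{Scale}(h);\quad\mathrm{Shift}_{k-1}(\mathbf t^{(k)};X^6);\quad\mathrm{Add}(G_k,ht_k);\\ \mathrm{Shift}_{k-1}(h\mathbf t'-\mathbf t^{(k)};X^6);\quad\mathrm{Scale}(1/h).\end{gathered}\tag{3.1}$$

**Algorithm 1.**

**Step 1.** Set $k=0$, $V=\{0\}$ and

$$\eta=\tfrac14\min\{\varepsilon/(7K),\ \nu r,\ \bar t\},\qquad\kappa=\eta^2/100,\qquad M=(6/\kappa)^d.$$

**Step 2.** Set $\mathcal E=V\cap B_2$.

**Step 3.** Let $\bar x$ be the center of $\mathcal E$. If $\|\bar x\|>2$, set $b=\bar x$ and go to Step 6. If $\bar x\in U$, set $e=\bar x$ and $G=S$. Otherwise, let $e$ be the point where $[0,\bar x]$ meets the boundary of $(1+\nu)C$, and set $G=P_C$.

**Step 4.** Write $e=\sum_{i\le k}t_i\hat g_i$ in the stored basis of $V$. Execute

$$\mathrm{Scale}(0);\quad\mathrm{Shift}_k(\mathbf t;M^4);\quad\mathrm{Add}(G,0).$$

Let $\tilde e$ be the resulting content of the register.

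**Step 5.** If $\operatorname{dist}(G\tilde e,V)>\kappa$, store $G_{k+1}=G$, $\mathbf t^{(k+1)}=\mathbf t$ and $\hat g_{k+1}=G\tilde e$. Then replace $V$ by $V+\mathbb R\hat g_{k+1}$, increase $k$ by one, and go to Step 2.

Otherwise, set $b=\bar x$ if $G=S$ and $\rho(\tilde e)<\eta$, and set $b=P_V(\tilde e-G\tilde e)$ in all other cases.

**Step 6.** If $b=0$, stop. Otherwise update $\mathcal E$ by Lemma 2.4 and go to Step 3.

**Remark 3.1.** The stored vectors and the ellipsoid are used only to calculate scalars. Lemma 3.3 converts the instructions into iterations of (1.2). The quantities $\tilde e$ and $G\tilde e$, and $\rho(\tilde e)$ when $G=S$, are read from the iteration that performs $\mathrm{Add}(G,0)$.

Call an iteration *idle* if $\lambda_n=\gamma_n=0$. It has the form

$$x_{n+1}=\theta_n\delta w_n+(1-\theta_n)P_Cu_n.$$

**Lemma 3.2.** *Suppose that the current iterate is $x\in C$ and that $sx\in C$. At most $c(1+\log^+|s|)$ admissible idle iterations lead to $sx$, through points of $C$ with norm at most $\max\{1,|s|\}\|x\|$. For $s=-1$, the last two iterates are $s_jx$ and $-x$.*

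*Proof.* Fix $m$ with $\omega:=-s_m>1$, and first let $s\in[-\omega,1]$. We follow the sequence $s_1x,s_2x,\dots$. Use

$$(\alpha_n,\beta_n,\theta_n)=(\alpha,0,1)\quad\text{or}\quad(0,\beta,0),$$

according to which entry attains the minimum in (2.1). In the first iteration take $\alpha_n=\beta_n=0$, so that the preceding iterate is irrelevant. Shorten the last move so that it ends at $sx$, by decreasing $\theta_n$ in the first case and $\beta_n$ in the second.

Each $u_n$ is either the current iterate or the intended next one. It lies in $[x,sx]\subset C$, so the projection has no effect. At most $m$ iterations are used.

For $|s|>1$, let $l=\lceil\log_\omega|s|\rceil$. Apply the multiplier $-|s|^{1/l}$ a total of $l$ times, followed by $-1$ if the sign requires it. The intermediate points lie in $C$ by symmetry. □

**Lemma 3.3.** *A legal program of total cost $N$ can be carried out by at most $cN$ admissible iterations of (1.2), with $\lambda_n\in\{0,1/(2L)\}$ and $x_n\in C\cap B_3$. For each instruction $\mathrm{Add}(G,t)$ applied to $v$, one of these iterations has $u_n=v$ and evaluates $Gv$.*

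*Proof.* Between instructions we maintain $v=\tau x_n$, with a known scalar $\tau$ and $x_n\in C\cap B_3$. Initially $\tau=1$. The instruction $\mathrm{Scale}(s)$ only replaces $\tau$ by $s\tau$.

To perform $\mathrm{Add}(G,t)$, put $x=v/\mu\in C\cap B_3$. By Lemma 3.2, we can move to $-x$ and then to $x$ in $c(1+\log^+|\tau|)$ iterations. Now $x_n=x$ and $x_{n-1}=-s_jx$. Choose $\alpha_n=0$ and $\beta_n=\beta$, so that $w_n=x$ and $u_n=\mu x=v$. Take $(\lambda_n,\gamma_n)=(1/(2L),1/2)$ if $G=S$, and $(0,0)$ if $G=P_C$. Then

$$x_{n+1}=\theta_n\delta x+(1-\theta_n)Gv.$$

*Case 1: $\delta>0$.* Take $\theta_n=(1+t\delta/\mu)^{-1}\in[1/2,1]$. Then

$$x_{n+1}=\frac{\theta_n\delta}{\mu}(v+tGv).$$

This point belongs to $\theta_n(\delta x+(1-\delta)B_r)\subset C\cap B_3$.

*Case 2: $\delta=0$.* Here $t\le0$, and $\beta>1/2$ by Lemma 2.3. Take $1-\theta_n=|t|/(3\mu)$, so that $x_{n+1}\in B_r$. Perform one more idle iteration, with $\theta_{n+1}=0$ and $\beta_{n+1}=1/2$. Its extrapolated point is

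$$\tfrac32x_{n+1}-\tfrac12x=-\frac1{2\mu}(v+tGv)\in-\tfrac12x+\tfrac12B_r\subset C\cap B_3,$$

and this point is therefore $x_{n+2}$.

In both cases the representation of the register is restored with $|\tau|\le c$. At the next Add instruction, $\log^+|\tau|$ is at most a constant plus the cost of the intervening Scale instructions. Summing proves the bound. □

The next lemma shows that a single register can be translated by combinations of earlier operator values.

**Lemma 3.4.** *Define recursively*

$$q_i=\sum_{l<i}t^{(i)}_lg_l,\qquad g_i=G_iq_i\qquad(1\le i\le k).$$

*Suppose that $\|\mathbf t^{(i)}\|_\infty\le M$ and $\operatorname{dist}(q_i,U)\le\nu r/2$ for all $i\le k$. Let $X\ge M$, $\|\mathbf t\|_\infty\le X$ and $\|v\|\le X$. Started from $v$, the program $\mathrm{Shift}_k(\mathbf t;X)$ is legal, costs at most $12^k\log X$, and ends within $1/X$ of $v+\sum_{i\le k}t_ig_i$.*

*Proof.* By Step 1, $M\ge\max\{8K,1/\bar t,4/(\nu r)\}$. We use induction on $k$, the case $k=0$ being trivial.

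After the first recursive call in (3.1), the register contains

$$v'=q_k+hv+e_1,\qquad\|e_1\|\le X^{-6}.$$

Thus $\|v'-q_k\|\le2X^{-3}\le\nu r/2$, and $v'\in U'$. Since $0\le\sigma ht_k\le X^{-3}\le\bar t$, the Add instruction is legal. Its result has norm at most $4$.

The coefficients in the second recursive call are bounded by $M+1\le X^6$, so the induction hypothesis applies again. That call adds $-q_k+h\sum_{i<k}t_ig_i+e_2$, where $\|e_2\|\le X^{-6}$. The final content of the register is

$$v+\sum_{i<k}t_ig_i+t_kG_kv'+\frac{e_1+e_2}h.$$

Its distance from the required vector is at most

$$X\cdot3K\cdot2X^{-3}+2X^{-2}\le X^{-1}.$$

The cost is at most $a_k\log X$, where $a_0=0$ and $a_k=12a_{k-1}+7$. Hence $a_k=7(12^k-1)/11\le12^k$. □

**Theorem 3.5.** *Assume (C1)–(C5), and let $(\alpha,\beta,\delta)$ be resonant. For $0<\varepsilon\le R$, Algorithm 1 defines an adaptive rule for (1.2), with $\lambda_n\in\{0,1/(2L)\}$ and $\|x_n-a\|\le3R$, such that*

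$$\operatorname{res}(u_n)\le\varepsilon,\qquad\|u_n-a\|\le\operatorname{dist}(a,\Omega)+\varepsilon\tag{3.2}$$

*for some*

$$n\le c\,13^d\log^2\frac{2KR}{\min\{\varepsilon,r\}}.$$

*The constant $c$ depends only on $\alpha,\beta,\delta$.*

*Proof.* We keep the normalization $a=0$, $R=1$. A *round* starts at each visit to Step 3. It is *successful* if it produces a point $\tilde e$ satisfying (3.2). By Lemma 3.3, such a point is one of the $u_n$.

*Part 1: Step 4 is legal and accurate.* We maintain the hypotheses of Lemma 3.4 on the stored data, together with

$$\|\hat g_i\|\le5,\qquad\|\hat g_i-g_i\|\le M^{-3}.\tag{3.3}$$

Each $\hat g_i$ has distance greater than $\kappa$ from the span of its predecessors. The expansion in Step 4 therefore satisfies

$$|t_k|\le\|e\|/\kappa,\qquad\|e-t_k\hat g_k\|\le6\|e\|/\kappa.$$

Since $\|e\|\le2$, repeating this estimate gives $\|\mathbf t\|_\infty\le M$.

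Put $q=\sum_it_ig_i$. Then $\|q-e\|\le dM^{-2}\le M^{-1}$, and Lemma 3.4 gives $\|\tilde e-q\|\le M^{-4}$. Consequently,

$$\|q-e\|\le\kappa,\qquad\|\tilde e-e\|\le\kappa.\tag{3.4}$$

Since $e\in U$ and $\kappa\le\nu r/2$, the instruction $\mathrm{Add}(G,0)$ is legal. If Step 5 stores new data, then $q_{k+1}=q$ and

$$\|\hat g_{k+1}-g_{k+1}\|\le3KM^{-4}\le M^{-3}.$$

Thus all the maintained properties persist.

*Part 2: The cuts are valid.* We claim that every unsuccessful round reaching Step 6 has

$$0\ne b\in V,\qquad\langle b,\bar x-p\rangle\ge\tfrac\eta2\|b\|.\tag{3.5}$$

If $\|\bar x\|>2$, this follows from $\|p\|\le1$. If $G=S$ and $\rho(\tilde e)<\eta$, then $\operatorname{res}(\tilde e)\le\varepsilon$ by Lemma 2.1. The round is unsuccessful, so $\|\bar x\|\ge\|p\|+\varepsilon-\kappa\ge\|p\|+\eta$. Again $b=\bar x$ satisfies (3.5).

In the remaining cases, $b=P_V\tilde b$ with $\tilde b=\tilde e-G\tilde e$. Here $\|\tilde b\|\le8$ and $\|b-\tilde b\|\le2\kappa$. Suppose that a point $p'\in B_1$ satisfies

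$$\|G\tilde e-p'\|^2\le\|\tilde e-p'\|^2-\eta^2.\tag{3.6}$$

Then $2\langle\tilde b,\tilde e-p'\rangle\ge\eta^2+\|\tilde b\|^2$. By (3.4) and $\|e-p'\|\le3$,

$$\langle b,e-p'\rangle\ge\tfrac12\eta^2+\tfrac12\|\tilde b\|^2-14\kappa\ge\tfrac14\eta^2+\tfrac12\|b\|^2.\tag{3.7}$$

In particular $b\ne0$, and the right side is at least $\eta\|b\|/2$.

If $G=S$, Lemma 2.1 gives (3.6) for $p'=p$. Since $e=\bar x$, we obtain (3.5).

If $G=P_C$, then $e$ is on the boundary of $(1+\nu)C\supset C+B_{\nu r}$. Hence $\operatorname{dist}(\tilde e,C)\ge\nu r-\kappa\ge\eta$, and (3.6) holds for both $p'=0$ and $p'=p$. The first choice gives $\langle b,e\rangle\ge0$. As $\bar x-e$ is a positive multiple of $e$, the second gives (3.5).

*Part 3: Counting.* Fix $k\ge1$. By (3.5), until a round succeeds, the ellipsoids in $V$ contain the ball in $V$ with center $P_Vp$ and radius $\eta/2$. Lemma 2.4 allows at most $2k(k+1)\log(4/\eta)$ such updates. For $k=0$, (3.5) is impossible, so the first round either succeeds or increases $k$.

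Since $k\le d$, a successful round occurs among the first $cd^3\log(1/\eta)$ rounds. Each round costs at most

$$2+12^d\log M^4\le cd\,12^d\log(1/\eta).$$

Lemma 3.3 and the bound $d^412^d\le c\,13^d$ finish the proof. □

The second inequality in (3.2) identifies the limit. As $\varepsilon\to0$, every cluster point of the successful points lies in $\Omega$ and is nearest to $a$. These points therefore converge to $p=P_\Omega f(p)$.

We next show that resonance is necessary.

**Theorem 3.6.** *Assume (C1), let $(\alpha,\beta,\delta)$ be nonresonant, and let $0<\varepsilon\le R/4$.*

*(i) There is a problem satisfying (C2)–(C5), with $H=C=\mathbb R$, $A=0$ and $T$ nonexpansive, on which every admissible run with $\operatorname{res}(u_n)\le\varepsilon$ has*

$$n\ge\frac{(1-\delta)R}{24\varepsilon}.$$

*(ii) There is such a one-dimensional problem with $T=I$ and $A$ monotone instead, on which every admissible run with stepsizes at most $\Lambda/L$ needs at least $(1-\delta)R/(48\Lambda\varepsilon)$ iterations.*

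*Proof.* Normalize $a=0$, $R=1$, and put

$$\varphi(x)=\max\{-4\varepsilon,\min\{x-1,4\varepsilon\}\}.$$

Take $T=I-\varphi/2$ in (i), and $A=L\varphi$ in (ii). In both cases $\Omega=\{1\}$ and $\operatorname{res}=|\varphi|/2$. Thus $\operatorname{res}(u_n)\le\varepsilon$ requires $u_n\ge1/2$.

The pair $(x_{n+1},x_n)$ is the image of $(x_n,x_{n-1})$ under a map (2.2), plus a vector $(e_n,0)$. We have $|e_n|\le E$, where $E=2\varepsilon$ in (i) and $E=4\Lambda\varepsilon$ in (ii). Moreover,

$$(e_n,0)=\frac{e_n}{1-\delta}\big[(1,1)-(\delta,1)\big]\in\frac{2E}{1-\delta}Q.$$

Lemma 2.3 gives $(x_n,x_{n-1})\in\frac{2nE}{1-\delta}Q$. Hence $|u_n|\le6nE/(1-\delta)$, and both bounds follow. □

The stepsize rule in [15] produces bounded stepsizes, so part (ii) applies to it.

To remove (C5), we relax the whole operator step, as is done in [13, 20]. Keep the first two lines of (1.2), fix $\lambda_n=1/(2L)$, and use

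$$x_{n+1}=\theta_nf(w_n)+(1-\theta_n)[\gamma_nTz_n+(1-\gamma_n)u_n].\tag{3.8}$$

**Corollary 3.7.** *Assume (C1)–(C4), with $C$ any nonempty closed convex set. Let $0<\varepsilon\le R$ and $\ell=13^d\log^2(2KR/\varepsilon)$.*

*(i) If the triple is resonant, an adaptive rule for (3.8) attains (3.2) within $c\ell$ iterations. If it is not, the lower bound of Theorem 3.6(i) holds for (3.8).*

*(ii) If $\beta=1$, an adaptive rule for (3.8) attains (3.2) within $c\ell^2$ iterations while keeping $\theta_n\le1/(n+1)$.*

*Proof.* (i) Normalize as before, and let $T_*=T\circ Z$. By Lemma 2.1, $T_*$ is $3K$-Lipschitz and

$$\|T_*u-q\|^2\le\|u-q\|^2-\tfrac34\|u-y\|^2\qquad(q\in\Omega).$$

Thus $T_*$ is quasi-nonexpansive with $Fix(T_*)=\Omega$. Iteration (3.8) is (1.2) for the data $(H,0,T_*)$ in place of $(C,A,T)$. These data satisfy (C5) with $r=1$.

Apply Theorem 3.5 with $\varepsilon'=(\varepsilon/(9K))^2$. The resulting point $u$ satisfies $\|u-T_*u\|\le\varepsilon'$ and $\|u\|\le\|p\|+\varepsilon'$. Since $\|u-p\|\le3$, the last display gives $\|u-y\|^2\le8\varepsilon'$. Therefore

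$$\operatorname{res}(u)\le\|u-y\|+\varepsilon'+K\|u-z\|\le9K\sqrt{\varepsilon'}=\varepsilon.$$

On the example in Theorem 3.6(i), iterations (1.2) and (3.8) coincide.

(ii) Use the same data, with $\nu=r=\sigma=1$. Only $G=S_*:=(I+T_*)/2$ occurs in Algorithm 1. We change the implementation of the instructions.

Fix an integer $m\ge1$ and put $\theta=1/(4m^2)$. Starting from $x$, perform $m$ iterations with $\alpha_n=\gamma_n=0$, $\theta_n=\theta$ and $\beta_n=1$, except that $\beta_n=0$ in the first. The iterates are $\chi_ix$, where $\chi_0=1$, $\Delta_0=0$ and

$$\Delta_{i+1}=(1-\theta)\Delta_i+\theta(1-\delta)\chi_i,\qquad\chi_{i+1}=\chi_i-\Delta_{i+1}.$$

For $i\le m$ we have $0\le\Delta_i\le1/(4m)$ and $\chi_i\ge3/4$. It follows that $\Delta_m\ge(1-\delta)/(8m)$. Continue with $\theta_n=0$ and $\beta_n=1$. The multiplier passes $-2$ within $cm$ iterations. By shortening the last move, we obtain any multiplier in $[-2,1]$. As in Lemma 3.2, multiplication by $s$ then takes at most $cm(1+\log^+|s|)$ iterations.

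To perform $\mathrm{Add}(S_*,t)$, move to $v$ and take $\alpha_n=\beta_n=\theta_n=0$ and $\gamma_n=t/(2+2t)$. The result is $(v+tS_*v)/(1+t)$.

The count in Theorem 3.5 now gives at most $c_1m\ell$ iterations, with $c_1$ independent of $m$. Choose $m=\lceil c_1\ell\rceil$. Then $n\le m^2$ throughout, and $\theta_n\le1/(4m^2)\le1/(n+1)$. □

Finally, we show that unrestricted stepsizes cannot replace inertia and viscosity. For $C=H$, $T=I$ and $\alpha_n=\beta_n=\theta_n=0$, iteration (1.2) becomes

$$x_{n+1}=x_n-\lambda_nA(x_n-\lambda_nAx_n).\tag{3.9}$$

Our example places a slow rotation on a curved ravine. Ravines are what make long gradient steps useful in [8], but here the curvature forces every long step to leave a bounded region.

**Theorem 3.8.** *Let $D\ge2$ and $0<\varepsilon\le10^{-6}D^{-4}$. There is a monotone operator $A$ on $\mathbb R^3$, Lipschitz with $L=2$ and with unique zero $0$, that has the following property. If a run of (3.9) with arbitrary stepsizes $\lambda_i\ge0$ satisfies*

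$$x_1=(1,0,1),\qquad x_1,\dots,x_n\in B_D,\qquad\operatorname{res}(x_n)\le\varepsilon,$$

*then $n\ge\frac1{50}(D^4\varepsilon)^{-2/7}$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put $\tau=(5184D^4\varepsilon)^{1/7}\le1/2$, and choose $\xi\in\mathbb C$ with $|\xi|=9\varepsilon$ and $\operatorname{Re}\xi=\tau|\xi|$. Let $\vartheta=\sqrt{\operatorname{Re}\xi}/(3D)$, and define

$$A(\zeta,h)=(\xi\zeta,\ h-\phi(\zeta)),\qquad\phi(\zeta)=\vartheta(1-2\operatorname{Re}\xi)\min\{|\zeta|,3D\}^2.$$

The function $\phi$ is $2\sqrt{\operatorname{Re}\xi}$-Lipschitz. For any two points, therefore,

$$\langle\Delta A,\Delta x\rangle\ge\big(\sqrt{\operatorname{Re}\xi}\,|\Delta\zeta|-|\Delta h|\big)^2\ge0.$$

Also, $A$ is $2$-Lipschitz and vanishes only at $0$. Since $\operatorname{res}(x)=\|Ax\|/4$, residual at most $\varepsilon$ requires $|\zeta|<1/2$.

Consider a step of size $\lambda$ from $(\zeta,h)$ to $(\zeta^+,h^+)$, both in $B_D$. Denote its intermediate point by $(\zeta',h')$, and put $w=\lambda\xi$ and $t=|w|$. Then

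$$\zeta'=(1-w)\zeta,\qquad\zeta^+=(1-w+w^2)\zeta.$$

If $t\le2$, then $|\zeta'|\le3D$. If $t>2$, then $|1-w+w^2|\ge t|1-w|-1\ge|1-w|$, so $|\zeta'|\le D$. The truncation in $\phi$ is thus inactive.

Let $e=h-\vartheta|\zeta|^2$, and define $e'$ and $e^+$ in the same way. The second component of $A(\zeta,h)$ is $e+2\vartheta\operatorname{Re}\xi\,|\zeta|^2$. Using

$$|\zeta^+|^2=|\zeta|^2-2\operatorname{Re}w\,|\zeta'|^2-(t^2-t^4)|\zeta|^2,$$

we obtain $e'=(1-\lambda)e-\vartheta t^2|\zeta|^2$ and

$$e^+=(1-\lambda+\lambda^2)e+\vartheta t^2(1+\lambda-t^2)|\zeta|^2.\tag{3.10}$$

Suppose that $e\ge0$ and $|\zeta|\ge1/2$, as is true initially. From $t^2-t-1\le|\zeta^+|/|\zeta|\le2D$ we get $t\le3D$. Hence $t^2\le3D|\xi|\lambda\le\lambda/2$. By (3.10),

$$D\ge h^+\ge e^+\ge\frac{\vartheta t^3}{8|\xi|}\ge0.$$

Thus the sign of $e$ is preserved, and $t^3\le24D^2\sqrt{|\xi|/\tau}=\tau^3$. Consequently,

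$$|\zeta^+|\ge(1-\tau t-t^2)|\zeta|\ge(1-2\tau^2)|\zeta|.$$

At least $1/(4\tau^2)\ge\frac1{50}(D^4\varepsilon)^{-2/7}$ steps are needed to reach $|\zeta|<1/2$. □

For $D=6$, Theorem 3.5 applies to this same operator with $a=(1,0,1)$ and $R=\sqrt2$. With resonant parameters, it reaches residual $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations without leaving $B_6$.

## 4. Examples

We compute the threshold in two cases. Repeated use of the second entry in (2.1) preserves $s_n-\beta s_{n-1}$. For $\beta<1$ it therefore produces the limit

$$\frac{s_n-\beta s_{n-1}}{1-\beta}.\tag{4.1}$$

Every triple with $\beta=1$ is resonant, since then $s_n-s_{n+1}\ge1-\delta$ for $n\ge1$.

**Example 4.1.** For $\alpha=0$, resonance is equivalent to $\beta>(1+\delta)/2$.

Indeed, starting with $1,1,\delta$, the limit (4.1) is $(\delta-\beta)/(1-\beta)$. It is less than $-1$ when $\beta>(1+\delta)/2$, and Lemma 2.3(i) gives resonance. For $\beta=(1+\delta)/2$, both entries in (2.1) preserve the pair of inequalities

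$$|s_n|\le1,\qquad|s_n-\beta s_{n-1}|\le1-\beta.$$

Hence this value of $\beta$, and every smaller one, is nonresonant.

**Example 4.2.** The experiments in [15] use $f(x)=x/2$. For $\delta=1/2$, resonance is equivalent to

$$\beta>\min\Big\{\frac34,\ \frac{5-\alpha}6\Big\}.\tag{4.2}$$

The condition $\beta>3/4$ is sufficient by Example 4.1. The admissible orbit beginning with $1,1,\frac12,\frac{1-\alpha}4$ can be continued to the limit $(1-\alpha-2\beta)/(4-4\beta)$. This is less than $-1$ when $\beta>(5-\alpha)/6$.

For necessity, Lemma 2.3(i) reduces the question to $\alpha\in[1/2,1]$ and $\beta=(5-\alpha)/6$. The second entry in (2.1) is a minimizer exactly when

$$s_n\le(2\beta-\alpha)(s_{n-1}-s_n),$$

and $2\beta-\alpha\in[1/3,1]$. It follows that $s_2=1/2$ and $s_3=(1-\alpha)/4$. The second entry is a minimizer at $n=3$ and gives $s_4<0$, so it remains a minimizer afterwards. By (4.1), the sequence decreases to $-1$. This proves (4.2).

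For instance, let $\beta=0.7$. Theorems 3.5 and 3.6 give the following worst-case bounds in fixed dimension.

| Inertia inside $f$ | Iterations with the best adaptive rule |
|---|---|
| $\alpha_n=0$ | $\Omega(1/\varepsilon)$ |
| $\alpha_n=\beta_n$ | $\Omega(1/\varepsilon)$ |
| $\alpha_n\in[0,0.8]$ | $\Omega(1/\varepsilon)$ |
| $\alpha_n\in[0,0.81]$ | $O(\log^2(1/\varepsilon))$ |

The bounds $(\alpha,\beta)=(0.1,0.4)$ and $(0.1,0.3)$ tested in [15] are nonresonant. The fast convergence observed there is consistent with Theorem 3.6, because the solution of both test problems is the fixed point of $f$.

## 5. Concluding Remarks

Under (C1)–(C5), iteration (1.2) admits an adaptive rule of polylogarithmic complexity in each fixed dimension exactly when the sequence (2.1) falls below $-1$. The relaxed iteration (3.8) satisfies the same dichotomy without (C5). The mechanism is an instability: the parameter ranges must allow inertia and viscosity to amplify the iterate when the operators are switched off.

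The upper bounds concern the first successful iterate. The rule repeatedly returns to $a$, does not make the whole sequence converge, and does not impose the asymptotic conditions of [15, Theorem 3.5]. It also requires exact arithmetic and known problem constants.

We do not know whether $\log^2(1/\varepsilon)$ can be replaced by $\log(1/\varepsilon)$, or $13^d$ by a polynomial. It also remains open what unbounded stepsizes can achieve together with nonresonant inertia and viscosity when $T=I$.
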